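# Permanent Tumor Control after One Injection in a Cancer–Bacterial Therapy Model: A Circulating Pulse in Annular Tissue with Slow Oxygen Turnover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farkane and Lassounon proposed a five-species reaction–diffusion model of bacterial cancer therapy. Their simulations suggested that lasting control may require maintained hypoxia or more oxygen-tolerant bacteria. We prove that the model has another route to control. The bacteria decay in healthy tissue and satisfy two explicit inequalities on motility and signal range. The tissue is a long thin annulus, and oxygen turnover has a small rate $\varepsilon$. Then one large, suitably timed, off-center injection starts a pulse that circulates forever. The total tumor mass stays close to an explicit multiple of $1/\varepsilon$, for every circumference between $\varepsilon^{-2}$ and $e^{\delta/\varepsilon}$, with $\delta>0$ small. The mean tumor density can thus remain exponentially small for all time. This holds even for coefficients at which the well-mixed model relapses completely from every initial state containing tumor.

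## 1. Introduction

### 1.1. Background and Motivation

Farkane and Lassounon [7] couple tumor cells, anaerobic bacteria, oxygen, cytokines and a cytotoxic bacterial signal. They use a spatial model because well-mixed models omit the heterogeneity on which the therapy relies. Their study of long-time behavior, however, concerns homogeneous equilibria and simulations over thirty days.

Two questions remain. Can bacteria that die in oxygenated tissue give lasting control, without further doses or externally maintained hypoxia? Can space change the outcome of the treatment? We answer both affirmatively, for annular tissue with slow oxygen turnover.

### 1.2. Biological Context

A living tumor creates hypoxia, which favors the bacteria. It also produces cytokines, which remove them. If the second effect dominates, the bacteria cannot persist in a well-mixed tumor.

Just after a piece of tumor has been killed, its cytokines are gone but its oxygen has not yet returned. Bacteria can multiply there and kill the adjacent piece. They can therefore follow an invading tumor. If they fall behind, they meet tissue that has consumed oxygen for longer, and they accelerate. If they get ahead, they slow down. On a ring this pursuit need never end.

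### 1.3. Existing Mathematical Modeling

The closest work in oncology concerns oncolytic viruses. Baabdulla and Hillen [2] study hollow rings and other patterns by bifurcation analysis and simulation. Mohammadnejad and Hillen [14] construct waves of infection entering an established tumor.

For predator–prey systems, Ducrot, Giletti and Matano [6] determine spreading speeds without a comparison principle. Faye and Holzer [8] study locked fronts in two-component systems. Madec et al. [12] show that space can enlarge the range of control by a *generalist* predator, which survives without its prey.

Pulses, and their circulation on rings, are classical in excitable media [5, 10]. There the medium returns to a stable rest state. Here almost all the tissue stays near the *unstable* tumor-free state, which is closer to the dynamical stabilization described by Malchow and Petrovskii [13]. We know of no earlier proof of permanent control in a therapy model whose kinetics always relapse.

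The proof borrows compactly supported subsolutions from Aronson and Weinberger [1], the reduction of a pulled front to a heat equation from Hamel et al. [9], and the slowing of a front by a cutoff from Brunet and Derrida [4]. Viewing the hypoxic zone as a moving habitat is in the spirit of [3].

### 1.4. Contributions

1. **Permanent control.** Under assumptions (H), for small $\varepsilon$ and the treatment of Section 2.2, the tumor stays confined to a moving arc of explicit length (Theorem 3.2).
2. **Failure of the well-mixed prediction.** The homogeneous system has a burden floor independent of $\varepsilon$ and of the dose (Proposition 3.1). It can relapse completely for coefficients covered by Theorem 3.2 (Corollary 3.3).
3. **A sharp motility threshold.** If the motility inequality is strictly reversed, the tumor reaches a fixed fraction of the ring (Proposition 3.4).

Section 2 gives the model and Section 3 the results. Section 4 contains local estimates, which Section 5 combines into a global argument. Section 6 discusses the limitations.

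## 2. Mathematical Modeling

### 2.1. The Dimensionless System

We use the dimensionless system of [7]. We absorb the signal potency into $B$ and $S$, and write the two oxygen rates as $\varepsilon\rho$ and $\varepsilon\gamma$:

$$
\begin{cases}
\partial_tT=\Delta T+T(r-T-S),\\
\partial_tB=d\,\Delta B+(G(O)-\beta I)B,\\
\partial_tO=d_O\Delta O+\varepsilon\big(\rho(1-O)-\gamma TO\big),\\
\partial_tI=d_I\Delta I+T-\eta I,\\
\partial_tS=d_S\Delta S+B-\lambda S,
\end{cases}
\qquad G(O)=\frac{\mu\kappa}{\kappa+O}-b. \tag{2.1}
$$

The unknowns are tumor, bacteria, oxygen, cytokines and signal. All coefficients are positive constants, and all species satisfy homogeneous Neumann conditions.

### 2.2. The Tissue and the Treatment

Fix $h>0$. Let $\Omega=\{p\in\mathbb R^2:R<|p|<R+h\}$ and $L=2\pi R$. Let $x$ be $R$ times the polar angle. We regard functions on $\Omega$ as $L$-periodic in $x\in\mathbb R$. For a parameter $\delta>0$, we take

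$$\varepsilon^{-2}\le L\le e^{\delta/\varepsilon},\qquad D=L^{4/5}.$$

At time $-t_0<0$ the tissue contains one nodule:

$$(T,B,O,I,S)=(T_0,0,1,0,0).$$

Here $T_0\not\equiv0$ is a fixed continuous function of $(x,|p|-R)$, with $0\le T_0\le r$, supported in $|x|\le x_0$ modulo $L$.

At time $0$ we set $B=J$. The dose $J$ is any continuous function, supported in $-D-1\le x\le1$ modulo $L$, such that

$$0\le J\le e^{7\delta/\varepsilon},\qquad J\ge L^6\quad\text{for }-D\le x\le0.$$

There is no later intervention. Scalar comparison gives

$$0\le T\le r,\quad O_T:=\frac{\rho}{\rho+\gamma r}\le O\le1,\quad 0\le I\le\frac r\eta,\quad 0\le B\le e^{\mu t}\max J.$$

Hence the solution is global and unique, and $S\ge0$.

## 3. Mathematical Analysis

### 3.1. General Assumptions

Set

$$q=\sqrt r,\qquad c=2q,\qquad k=\frac c{2d},\qquad \sigma=\frac rd=dk^2=\frac{ck}2.$$

The tumor invades at speed $c$. Bacteria need the growth rate $\sigma$ to spread at that speed.

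**General assumptions (H).**

- **(H1)** $G(1)<0$: the bacteria decay in healthy tissue.
- **(H2)** $G(O_T)>\sigma$: in fully hypoxic tissue without cytokines, they are faster than the tumor.
- **(H3)** $d_Sk^2<ck+\lambda$: the signal does not outrange them. This is automatic if $d_S\le2d$.

Define $O_*\in(O_T,1)$ by $G(O_*)=\sigma$, and put

$$\alpha_*=\frac1{\rho+\gamma r}\ln\frac{1-O_T}{O_*-O_T},\qquad w=c\alpha_*.$$

A tumor at full density lowers the oxygen from $1$ to $O_*$ in time $\alpha_*/\varepsilon$.

### 3.2. Homogeneous Solutions

Let

$$f(\theta)=G\Big(\frac\rho{\rho+\gamma\theta}\Big)-\frac{\beta\theta}\eta,\qquad \theta_*=\min\big(\{\theta\in[0,r]:f(\theta)\ge0\}\cup\{r\}\big).$$

Neither depends on $\varepsilon$, and $\theta_*>0$ under (H1).

**Proposition 3.1.** *Every nonnegative spatially homogeneous solution with $T(0)>0$ satisfies*

$$\limsup_{t\to\infty}\frac1t\int_0^tT\ge\theta_*.$$

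*If $f<0$ on $[0,r]$, it converges to the untreated state $(r,0,O_T,r/\eta,0)$.*

*Proof.* After a time shift, $T,O,1/O,I$ are bounded. Also $\limsup T\le r$. Write $\langle\cdot\rangle$ for the average over $[0,t]$. The equations for $\ln O$ and $I$ give, as $t\to\infty$,

$$\langle1/O\rangle=1+\gamma\langle T\rangle/\rho+o(1),\qquad \langle I\rangle=\langle T\rangle/\eta+o(1).$$

The function $u\mapsto G(1/u)$ is concave. By Jensen's inequality,

$$\langle G(O)-\beta I\rangle\le f(\langle T\rangle)+o(1).$$

If $f<0$ on $[0,\limsup\langle T\rangle]$, then $B$ and $S$ decay exponentially, and so $T\to r$. This proves the second assertion. It also rules out $\limsup\langle T\rangle<\theta_*$. ∎

### 3.3. Permanent Control

**Theorem 3.2.** *Assume (H). For every $\nu>0$ there are $\delta,\varepsilon_0,C>0$ with the following property. Let $\varepsilon<\varepsilon_0$, and apply the treatment of Section 2.2 with $|\varepsilon t_0-\alpha_*|\le\delta$. Then there is a Lipschitz function $X$, with $X(0)=0$ and $|X'-c|\le C/L$, such that the following hold for all $t\ge2$, where $y=x-X(t)$.*

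1. *The tumor occupies one moving arc:*
$$T\ge r-\nu\ \text{ for }\nu\le\varepsilon y\le w-\nu,\qquad T\le L^{-2}\ \text{ for }w+\nu\le\varepsilon y\le\varepsilon L-\nu.$$
2. *Its mass satisfies*
$$\Big|\,\varepsilon\int_\Omega T(t)-rhw\,\Big|\le\nu.$$
3. *The bacteria persist and stay bounded and localized:*
$$L^4\le\max_\Omega B(t)\le e^{C/\varepsilon},\qquad B+S\le L^{-2}\ \text{ for }\nu/\varepsilon\le y\le L-4D.$$
4. *The hypoxic zone moves with the pulse: $G(O)\le G(1)/2<0$ for $C\le\varepsilon y\le\varepsilon L-C$.*

**Corollary 3.3.** *Take any $d_O,d_I,\rho>0$, and*

$$r=\tfrac56,\ \ d=10,\ \ d_S=30,\ \ \mu=\tfrac53,\ \ b=\beta=\tfrac13,\ \ \eta=\tfrac23,\ \ \lambda=1,\ \ \kappa=\tfrac1{10},\ \ \gamma=3\rho.$$

*For every $\varepsilon>0$, every homogeneous solution containing tumor has $T\to r$. For small $\varepsilon$ and $L=e^{\delta/\varepsilon}$, the solutions of Theorem 3.2 satisfy*

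$$\sup_{t\ge2}\frac1{|\Omega|}\int_\Omega T(t)\le\frac C\varepsilon\,e^{-\delta/\varepsilon}.$$

*Proof.* We have $G(1)=-2/11$, $G(O_T)=8/81>1/12=\sigma$, and $d_Sk^2=1/4<\lambda$. Thus (H) holds. The function $f$ is concave, with $f(0)<0$ and $f'(0)=50/121-1/2<0$. Apply Proposition 3.1 and Theorem 3.2. ∎

These coefficients come from Table 1 of [7], with only the three constants of the oxygen reaction changed. The inequalities are strict, so the conclusion holds on an open set of coefficients.

**Proposition 3.4.** *Assume (H3) and $G(O_T)<\sigma$. Fix $\alpha,\delta>0$ and apply the treatment with $t_0=\alpha/\varepsilon$. For small $\varepsilon$, the mean of $T$ at time $L/(8c)$ is bounded below by a positive constant independent of $\varepsilon$ and $L$.*

## 4. Local Estimates

### 4.1. Conventions and Comparison Tools

We first choose a small $a>0$ and set $\delta=a^2$. We then take $\varepsilon$ small depending on $a$. Put

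$$N=\frac{a^2}\varepsilon,\qquad E=\frac{a^{6/5}}\varepsilon,\qquad A=\frac a\varepsilon,\qquad A_1=\frac{a^{4/5}}\varepsilon.$$

Thus $\ln L\le N\ll E\ll A\ll A_1\ll1/\varepsilon\ll D\ll L$, and $ct_0=w/\varepsilon+O(N)$.

The positive constants $C,c_0$, and those in $O(\cdot)$, depend only on $h$, $T_0$ and the coefficients other than $\varepsilon$. In particular, they do not depend on $a$ or on time. A parameter in a subscript indicates further dependence. From now on, $o(1)$ refers to $\varepsilon\to0$ with $a$ fixed.

With $\zeta=R\ln(|p|/R)$ we have

$$\Delta=m(\zeta)(\partial_x^2+\partial_\zeta^2),\qquad 1-C/L\le m\le1.$$

We write $p=(x,\zeta)$. An inequality stated at $(t,x)$ holds for all $\zeta$. Let $Q(s,t;x,n)=[s,t]\times\{|x'-x|\le n\}$.

Even reflection in $\zeta$ extends solutions to the plane. There we use the Krylov–Safonov Harnack inequality [11] in the following form. Let $u\ge0$ solve a uniformly parabolic nondivergence equation on $(t-4n^2,t]$ times a ball of radius $2n$. Suppose its drift is bounded by $C/n$ and its potential by $C/n^2$. Then, on the concentric ball of radius $n$,

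$$\sup_{[t-3n^2,\,t-2n^2]}u\le C\inf_{[t-n^2,\,t]}u.$$

A chain of cylinders of unit scale gives

$$B(t,x')\ge e^{-C_V(t-s)}B(s,p)\quad\text{if }s\ge1,\ t\ge s+1,\ |x'-x|\le V(t-s). \tag{4.1}$$

The same holds for $T$ between the times $1-t_0$ and $0$.

For a diffusivity $d'\in\{1,d\}$, let $\varphi_{v,\omega}(u)=e^{-vu/(2d')}\cos^2(\omega u)$ for $|u|\le\pi/(2\omega)$, extended by zero. If $|v|\le2c$ and $L$ is large depending on $\omega$, then

$$(\partial_t-d'\Delta)\varphi_{v,\omega}(x-vt)\le\Big(\frac{v^2}{4d'}+4d'\omega^2\Big)\varphi_{v,\omega}(x-vt). \tag{4.2}$$

Indeed, for $m=1$ this holds on the support with the margin $2d'\omega^2e^{-vu/(2d')}$. The margin absorbs the error caused by $m-1$.

### 4.2. Tumor Growth and Killing

**Lemma 4.1.**

(a) *Let $0<\theta\le r/4$ and $M\ge0$. Suppose $S\le\theta$ on $Q(s,t;x,\pi/\sqrt\theta)$, and $T\ge e^{-M}$ on its base. If $t-s\ge CM+C_\theta$, then $T(t,x)\ge r-3\theta$.*

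(b) *If $B\ge M$ on $Q(t-2,t;x,2)$, then $T(t,x)\le Ce^{-c_0\sqrt M}$.*

(c) *If $T\le\theta$ on $Q(t-n,t;x,n)$, then $I(t,x)\le\theta/\eta+Ce^{-c_0n}$. If $T\ge r/4$ on $Q(t-2,t;x,2)$, then $I(t,x)\ge I_0$, a positive constant.*

*Proof.* (a) Use the subsolution $u(t')\cos^2(\sqrt\theta(x'-x)/2)$, where $u'=u(r-2\theta-u)$.

(b) A small multiple of $M(t'-t+2)\cos^2(\pi(x'-x)/4)$ is a subsolution for $S$. So $S\ge c_0M$ on $Q(t-1,t;x,1)$. We may assume $M'=c_0M-r>0$. On that cylinder,

$$T\le r\,e^{-M'(t'-t+1)}+r\,\frac{\cosh(\sqrt{M'}(x'-x))}{\cosh\sqrt{M'}}.$$

(c) Apply a barrier of the last type to $I-\theta/\eta$. For the lower bound, argue as for $S$ in (b). ∎

### 4.3. Growth and Transport of a Large Colony

A large colony removes the cytokines around it, and then grows as if $\beta=0$.

**Lemma 4.2.** *For every $\theta>0$ there are $n,K_\theta\ge1$ such that the following holds for large $L$. Let $s\ge1$, $B(s,p)\ge K_\theta$ and $0\le v\le2c$. If $G(O)\ge g\ge0$ on $Q(s,s+n;x,3cn)$, then*

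$$B(s+n,x+vn)\ge B(s,p)\,e^{(g-v^2/(4d)-\theta)n}.$$

*Proof.* Choose $\omega$ with $4d\omega^2=\theta/3$. Choose $n_0$ so that $\beta Ce^{-c_0n_0}\le\theta/6$ in Lemma 4.1(c), and put $n_1=n_0+3$. By (4.1),

$$B(s+n_1,x')\ge c_\theta B(s,p)\,\varphi_{v,\omega}(x'-x-vn_1).$$

Next choose $n>n_1$ with $cn\ge\pi/(2\omega)$ and $c_\theta e^{-\mu n_1}\ge e^{-\theta n/3}$.

By (4.1) again, $B\ge c_nK_\theta$ on $Q(s+1,s+n;x,3cn+n_0+2)$. For large $K_\theta$, Lemma 4.1(b,c) gives $\beta I\le\theta/3$ on $Q(s+n_1,s+n;x,3cn)$. By (4.2), the moving bump is a subsolution there when its amplitude grows at the rate $g-v^2/(4d)-2\theta/3$. Since $g\le\mu$, the choice of $n$ gives the claim. ∎

Fix $K=K_{\sigma/4}$. It is essential that $K$ does not depend on $a$.

**Corollary 4.3.** *Let $s\ge1$ and $t\ge s+1$.*

(a) *If $B(s,p)\ge K$ and $G(O)\ge\sigma/2$ on $Q(s,t;x,N)$, then $B(t,x)\ge c_0e^{\sigma(t-s)/4}B(s,p)$.*

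(b) *Let $0\le v\le2c$. Suppose $G(O)\ge g\ge0$ within distance $N$ of $x+v(t'-s)$ for $s\le t'\le t$. If*

$$\Lambda(t'):=B(s,p)\,e^{(g-v^2/(4d)-a^2)(t'-s)}\ge L\quad\text{on }[s,t],$$

*then $B(t,x+v(t-s))\ge\Lambda(t)/\ln L$.*

*Proof.* Iterate Lemma 4.2, with $\theta=\sigma/4$ and $v=0$ in (a), and with $\theta=a^2$ in (b). Use (4.1) on a final interval of length between $1$ and $n+1$. In (b), the constants that depend on $a$ are smaller than $\ln L$ for small $\varepsilon$. ∎

### 4.4. The Tumor before Treatment

**Lemma 4.4.** (a) *For all $t\ge-t_0$,*

$$T(t,x)\le r\sum_{j\in\mathbb Z}\ \inf_{u\ge0}\exp\big(-u(|x-jL|-x_0)+(u^2+r)(t+t_0)\big).$$

(b) *For each fixed $V$, we have $T\ge e^{-C_VN}$ when $N-t_0\le t\le0$ and $|x|\le c(t+t_0)+VN$.*

(c) *We have $T\ge r-3a^2$ when $t\le0$ and $|x|\le c(t+t_0)-CN$.*

*Proof.* For (a), compare with the linear equation of growth rate $r$. Bound the contribution of each copy of the nodule by exponential supersolutions.

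For (b), let $|v|\le c-a^2$. By (4.2), a small multiple of $\varphi_{v,\omega}(x-v(t+t_0-1))$ is a subsolution if $\omega=\omega(a)$ is small. It can be placed below $T$ at time $1-t_0$, uniformly in $v$ and $L$. Hence $T\ge c_a\ge e^{-N}$ for $|x|\le(c-a^2)(t+t_0-1)$. Since $a^2t_0\le CN$, applying (4.1) to $T$ over a time $N/2$ gives (b).

Part (c) follows from (b) and Lemma 4.1(a). ∎

### 4.5. Oxygen as a Record of Tumor Exposure

For $\alpha\in\mathbb R$ and $s\ge0$, define

$$\Gamma(\alpha,s)=G\Big(1-(1-O_T)\big(1-e^{-(\rho+\gamma r)\alpha_+}\big)e^{-\rho s}\Big)-\sigma.$$

Without oxygen diffusion, this is the value of $G(O)-\sigma$ after exposure to $T=r$ for a time $\alpha_+/\varepsilon$ and recovery for a time $s/\varepsilon$.

The function $\Gamma$ is Lipschitz, nondecreasing in $\alpha$ and nonincreasing in $s$. It is smooth near $(\alpha_*,0)$, where $\Gamma=0$ and $\partial_\alpha\Gamma>0>\partial_s\Gamma$. Together with (H1), this gives a constant $\ell\ge w+1$ such that, for $\alpha',s\ge0$ and $u=c(\alpha'+s)$,

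$$
\begin{gathered}
-Cu\le\Gamma(\alpha_*-\alpha',s)\le-c_0\min(u,1),\\
\Gamma(\alpha_*-\alpha',s)+\sigma\le\tfrac34G(1)\quad\text{if }u\ge\ell.
\end{gathered} \tag{4.3}
$$

**Lemma 4.5.** *Let $s_1\ge-t_0$, $s_2\le t$ and $\bar T=r\mathbf 1_{[s_1,s_2]}$, the interval being empty if $s_1>s_2$. Then at $(t,x)$,*

$$\big|G(O)-\sigma-\Gamma(\varepsilon(s_2-s_1),\varepsilon(t-s_2))\big|\le C\varepsilon\int_{-t_0}^te^{-\rho\varepsilon(t-s)}\sup_{|x'-x|\le N}|T(s,\cdot)-\bar T(s)|\,ds+o(1).$$

*Proof.* Let $\bar O$ solve the oxygen ODE driven by $\bar T$, with $\bar O(-t_0)=1$. Then

$$\big(\partial_t-d_O\Delta+\varepsilon(\rho+\gamma T)\big)(O-\bar O)=-\varepsilon\gamma(T-\bar T)\bar O.$$

Apply comparison and Duhamel's formula. Since $\Delta(x^2)\le2$, the heat kernel at time $s$ has mass at most $2d_Os/N^2$ outside $|x'-x|\le N$. That region contributes at most $C/(\varepsilon N^2)=o(1)$. ∎

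## 5. Analysis of the Circulating Pulse

### 5.1. The Two Fronts

**The moving frame.** Let $\Phi(\zeta)>0$, with $\Phi(0)=1$, solve the principal Neumann eigenvalue problem

$$m(\Phi''+q^2\Phi)+r\Phi=qc_L\Phi.$$

The eigenvalue lies between the extrema of $r+mq^2$. Hence $c_L-c$, $\Phi-1$ and $\Phi'$ are $O(1/L)$. Put $\xi=x-c_Lt-w/\varepsilon$ and $W(t,\xi,\zeta)=Te^{q\xi}/\Phi$. Then

$$W_t=m(W_{\xi\xi}+W_{\zeta\zeta})+(c_L-cm)W_\xi+2m\frac{\Phi'}\Phi W_\zeta-(T+S)W. \tag{5.1}$$

The drift is $O(1/L)$. So Harnack's inequality applies at every scale up to $L$ wherever $T+S\le2L^{-2}$.

The tumor front can drift away from $c_Lt$, so we adjust the frame. Let $\tau_n=nL^2$, and call $[\tau_n,\tau_{n+1}]$ *epoch $n$*. Set $\xi_{-1}=\xi_0=0$ and

$$e^{q\xi_n}=W(\tau_n,\xi_{n-1}+L/2,0)\quad(n\ge1),\qquad X(\tau_n)=c_L\tau_n+\xi_{n-1}\quad(n\ge0).$$

Interpolate $X$ linearly, put $X(t)=ct$ for $t<0$, and write $y=x-X(t)$.

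**The bacterial front.** The *window* is the set $|y|\le2\ell/\varepsilon$. A *witness* is a point $(s,p)$ of the window with $s\ge1$, $y\ge-A_1$ and $B(s,p)\ge K$. Its *value* is $x+k^{-1}\ln(B(s,p)/K)$. With $c'=c-a^{9/10}$, define

$$Y(t)=\max\Big\{\frac{8N}k+c't,\ \sup_{\text{witnesses with }s\le t}\big[\text{value}+c'(t-s)\big]\Big\}.$$

The function $Y(t)-c't$ is nondecreasing. The rescaled offset between the fronts is $z(t)=\varepsilon(Y(t)-X(t))$.

**The continuation hypothesis.** Fix $k_1>0$ such that

$$2ck_1+dk_1^2\le|G(1)|/2,\qquad 2ck_1+d_Sk_1^2\le\lambda/2.$$

We say that $\mathbf P(t_*)$ holds if, on $[0,t_*]$:

- **(P1)** $|Y-X|\le A$;
- **(P2)** $B\le3Ke^{-k(x-Y)}+e^{k_1(y-L+3D)}$ for all $x\in\mathbb R$;
- **(P3)** $B\ge L^4$ for $-5A\le y\le-2A$.

The potential in the $B$ equation is bounded. For $0\le t\le3$, comparison with exponentials and with the heat flow of $J$ therefore gives

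$$B\le Ce^{7N}\big(e^{-kx}+e^{k_1(x-L+D)}\big),\qquad B\ge c_0L^6\ \text{ for }-D/2\le x\le0. \tag{5.2}$$

So for these times $Y=8N/k+c't$, and $B\le Ke^{-k(x-Y)}$ in the window. In particular $\mathbf P(3)$ holds.

In Lemmas 5.1–5.5 we assume $\mathbf P(t_*)$ for some $t_*\ge3$. Times lie in $[0,t_*]$ unless stated otherwise.

### 5.2. The Tumor Front

**Lemma 5.1.** *If $\tau_n\le t_*$, then $|X'-c|\le C/L$ on $[0,\tau_{n+1}]$. Moreover, for a constant $C_1$,*

$$S\le C\big(e^{-k(x-Y(t))}+e^{k_1(y-L+3D)}\big), \tag{5.3}$$

$$T\le e^{CN-q(y-w/\varepsilon)}\quad\text{for }0\le y\le L-3A,\ t\ge2, \tag{5.4}$$

$$T\ge e^{-CN}\quad\text{for }|y-w/\varepsilon-C_1N|\le N. \tag{5.5}$$

*Proof.* For $n\ge1$, let $M_n$ be the supremum of $W(\tau_n)$ over $0\le y\le L-3A$. Let $M_0$ be the larger of $1$ and the same supremum at time $2$. Put $\Theta_n=M_ne^{-q\xi_n}\ge1$. We prove by induction that

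$$\Theta_n\le e^{C'N},\qquad q|\xi_n-\xi_{n-1}|\le C'N, \tag{5.6}$$

with a constant $C'$ determined in epoch $0$. The second inequality gives the bound on $X'$ in epoch $n$.

*Step 1: the start.* Let $-2\le t\le2$ and $0\le x\le L-D/3$. In Lemma 4.4(a), take $u=q$ for $j\le0$ and $u=L^{1/4}$ for $j\ge1$. Since $t_0\le C\sqrt L$ and $uD=L^{21/20}$, the terms with $j\ge1$ sum to at most $e^{-3qL}$. Thus the bound in (5.4) holds in this region.

At $t=2$, (5.2) and Lemma 4.1(b) give $T\le e^{-L^{3/2}}$ for $L-D/3\le x\le L-2$. Hence $M_0\le e^{CN}$.

Now assume (5.6) up to index $n$, and consider times up to $\min(t_*,\tau_{n+1})$.

*Step 2: the signal.* Fix $t$ and put $Z(s)=Y(t)-c'(t-s)$. Then $Z(s)\ge Y(s)$ for $s\le t$. Apply $\partial_s-d_S\Delta+\lambda$ to $e^{-k(x-Z(s))}$ and to $e^{k_1(y-L+3D)}$. By (H3) and the choice of $k_1$, each result is at least $c_0$ times the function itself. Now (P2) and $S(0)=0$ give (5.3). In particular,

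$$B+S\le L^{-2}\quad\text{for }2A\le y\le L-4D. \tag{5.7}$$

*Step 3: the upper bound.* At $y=0$ we have $T\le r$. At $y=L-3A$ we have $T\le e^{-L^{3/2}}$ for $t\ge2$, by periodicity, (P3) and Lemma 4.1(b). So in epoch $n$, for $t\ge2$,

$$W\le e^{q\xi_n}/L\quad\text{at }y=0\text{ and at }y=L-3A. \tag{5.8}$$

The maximum principle for (5.1) gives $W\le M_n$ between these curves. This proves (5.4).

*Step 4: the lower bound.* Steps 1–3 give $T+S\le2L^{-2}$ on a strip

$$CN\le\xi-\xi_n\le L-5D. \tag{5.9}$$

This holds in epochs $n-2$, $n-1$ and $n$. If $n\le1$, it holds from time $-2$ on. Choose $C_1$ so that the points in (5.5) lie in the strip, at distance at least $N$ from its edges.

For $n\ge2$, join $(\tau_{n-1},\xi_{n-2}+L/2,0)$ to such a point by a Harnack chain. The radii can decrease geometrically from order $L$, so $O(\ln L)$ cylinders suffice.

For $n\le1$, start at time $-1$ and the same $\xi$, where Lemma 4.4(b) gives $W\ge e^{-CN}$. Let the radii increase geometrically to order $\sqrt{t+1}$ while moving into the strip, and then decrease on the way back. Again $O(\ln L)$ cylinders suffice.

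In both cases $W\ge e^{q\xi_n-CN}$, because $\ln L\le N$. This proves (5.5).

If $\tau_1\le t_*$, a chain from time $-1$ also gives $e^{-CN}\le e^{q\xi_1}\le M_1\le M_0$. This uses only epoch $0$. It proves (5.6) for $n=1$ and fixes $C'$.

*Step 5: no loss in later epochs.* Let $n\ge1$ and $\tau_{n+1}\le t_*$. Harnack's inequality at scale $L$ and Step 3 give

$$c_0\le e^{q(\xi_{n+1}-\xi_n)}\le\Theta_n. \tag{5.10}$$

During epoch $n$, the region $0\le y\le L-3A$ lies in a fixed $\xi$-interval whose ends are within $O(N)$ of its own. Let $uL$ be the distance to one end, and let $s=(t-\tau_n)/L^2\in[0,1/2]$. For large constants $V$ and $V'$, chosen in that order,

$$M_n\big[V'(1-e^{-Vu})+(1-2s)^2+1/L\big]$$

is a supersolution of (5.1). It dominates $W$ at $s=0$ and, by (5.8), on the lateral boundary.

Fix a small $\theta>0$. At $s=1/2$ we obtain $W\le C\theta M_n$ within $\theta L$ of either end. All other points are at distance at least $\theta L/2$ from the edges of (5.9). Harnack's inequality gives $W\le C_\theta e^{q\xi_{n+1}}$ there. The maximum principle on the second half of the epoch now yields

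$$M_{n+1}\le\max\big(C\theta M_n,\ C_\theta e^{q\xi_{n+1}}\big).$$

Choose $\theta$ with $C\theta\le c_0$, where $c_0$ is the constant in (5.10). Then $\Theta_{n+1}\le\max(\Theta_n,C_\theta)$. With (5.10), this proves (5.6) for $n+1$ with the same $C'$. ∎

### 5.3. The Environment of the Bacteria

**Lemma 5.2.** *There is a constant $u_0$, independent of $a$, such that*

$$
\begin{aligned}
T&\ge r-3a^2&&\text{for }Y+N\le x\le X+w/\varepsilon-CN,\\
I&\ge I_0&&\text{for }Y+u_0\le x\le X+w/(2\varepsilon).
\end{aligned} \tag{5.11}
$$

*For $|y|\le L/2$,*

$$
\begin{gathered}
-C(a+\varepsilon|y|)\le G(O)-\sigma\le Ca-c_0\min(\varepsilon|y|,1),\\
G(O)\le G(1)/2\quad\text{if }\varepsilon|y|\ge\ell.
\end{gathered} \tag{5.12}
$$

*Proof.* Take $x$ in either range of (5.11). By (5.5) or Lemma 4.4(b), there is an earlier time $s$, with $X(s)+w/\varepsilon=x+O(N)$, at which $T\ge e^{-CN}$ within distance $N$ of $x$. From $s$ to $t$, (5.3) gives $S\le Ce^{-k(x'-Y(t))}+o(1)$ there, because $Y$ increases.

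Lemma 4.1(a) with $\theta=a^2$ proves the first bound. With $\theta=r/4$, it gives $T\ge r/4$ beyond a fixed distance ahead of $Y$. Lemma 4.1(c) then proves the second bound.

For (5.12) we use Lemma 4.5. Times before $t-L/(8c)$ contribute $o(1)$, since $\varepsilon L\to\infty$. For later times, Lemma 4.4, (5.4), (5.11) and (P1) determine $T$ within distance $N$ of $x$. Outside a set of times of measure $CA$, it differs by at most $3a^2$ from $r\mathbf 1_{[s_1,s_2]}$, where

$$
\begin{aligned}
s_1&=t-(w/\varepsilon-y)/c,& s_2&=t+\min(y,0)/c&&\text{if }x\ge0,\\
s_1&=-(w/\varepsilon-|x|)/c,& s_2&=0&&\text{if }x<0.
\end{aligned}
$$

If necessary, we move $s_1$ by $O(N)$ so that $s_1\ge-t_0$. In both cases

$$G(O)-\sigma=\Gamma(\alpha_*-\alpha',s)+O(a),$$

with $\alpha',s\ge0$ and $c(\alpha'+s)=\varepsilon|y|$. Now apply (4.3). ∎

### 5.4. An Upper Envelope for the Bacteria

Only points with $B\ge K$ enter the definition of $Y$. The next lemma shows that $Y$ also controls the tail, which the cytokines prevent from running ahead.

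**Lemma 5.3.** *We have $B\le e^{5k\ell/(4\varepsilon)}$ and*

$$B\le2Ke^{-k(x-Y)}+e^{k_1(y-L+2D)}, \tag{5.13}$$

*and the second term can be omitted in the window.*

*Suppose also that $G(O)-\sigma\le g$ in the window during $[t,t']$, where $g=O(a)$ is constant and $t'-t\le1/\varepsilon$. Then*

$$Y(t')\le Y(t)+(c+g/k)(t'-t)+C. \tag{5.14}$$

*Proof. Step 1: outside the window.* Put $\bar B=e^{5k\ell/(4\varepsilon)}$. For $|y|\le\ell/\varepsilon$, (P1) and (P2) give $B\le4Ke^{-k(y-A)}\le\bar B$. On the rest of the ring $G(O)\le G(1)/2$. Hence $B\le\bar B$ everywhere.

On $\ell/\varepsilon\le y\le L-\ell/\varepsilon$, the function $\bar Be^{-2ky}+e^{k_1(y-L+2D)}$ is a supersolution. This uses $d(2k)^2=2kc$ and the choice of $k_1$. It dominates $B$ initially and at both ends. Combining it with $B\le\bar B$ gives

$$B\le e^{-k(y+3\ell/(4\varepsilon))}+e^{k_1(y-L+2D)}\quad\text{for }|y|\ge2\ell/\varepsilon. \tag{5.15}$$

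This proves (5.13) outside the window. At the ends of the window, the second term of (5.15) is smaller than the first.

*Step 2: inside the window.* Fix $t\ge1$. For $1\le s\le t$, put $Z(s)=Y(t)-c'(t-s)\ge Y(s)$ and $u=x-Z(s)$. Define

$$\Psi(u)=e^{-ku}\quad(u\le0),\qquad \Psi(u)=(2-e^{-u})e^{-ku}\quad(u\ge0).$$

We claim that $B\le K\Psi$ in the window. This holds at $s=1$ by (5.2), and at the ends of the window by (5.15). There are three regions.

- Where $y\ge-A_1$ and $u\le0$, the claim holds directly. Either $B<K$, or the point is a witness of value at most $Z(s)$.
- Where $y\le-A_1$, we have $u<0$. There $\Psi$ is a supersolution, since (5.12) gives
$$kc'-dk^2-G(O)\ge c_0a^{4/5}-Ca-ka^{9/10}>0.$$
- Where $u>0$, a computation gives
$$(\partial_s-d\Delta-G(O)+\beta I)\Psi=e^{-ku}\Big[de^{-u}+(\sigma-G(O)+\beta I)(2-e^{-u})+O(a^{9/10})\Big].$$

In the last region $\sigma-G(O)\ge-Ca$. For $u\le u_0$ we have $de^{-u}\ge de^{-u_0}$. For $u\ge u_0$ and $\varepsilon y\le w/2$ we have $I\ge I_0$. For $\varepsilon y\ge w/2$ we have $\sigma-G(O)\ge c_0$. These three margins do not depend on $a$, so the bracket is positive for small $a$.

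The maximum principle in the last two regions proves the claim. Taking $s=t$ gives (5.13).

*Step 3: the speed.* On $[t,t']$, the function $2Ke^{-k(x-Y(t)-(c+g/k)(s-t))}$ is a supersolution in the window. It dominates $B$ at time $t$ by Step 2, and at the ends by (5.15). This bounds the values of all new witnesses. Since $c'\le c+g/k$, (5.14) follows. ∎

### 5.5. The Lethal Zone behind the Front

Put $\vartheta=a^{1/10}$. We now locate the lethal zone up to an error $O(E)$, which is much smaller than $A$.

**Lemma 5.4.** *For $0\le t'-t\le2\vartheta/\varepsilon$,*

$$|z(t')-z(t)|\le Ca\,\varepsilon(t'-t)+Ca^{6/5}. \tag{5.16}$$

*Moreover,*

$$B(t,x)\ge L^5\quad\text{for }X(t)-2A_1\le x\le Y(t)-CE. \tag{5.17}$$

*Proof.* Call $s$ *active* if $s=1$, or if some witness at time $s$ has value $Y(s)$. The supremum defining $Y$ is taken over a compact set. So every $t\ge1$ has an associated active time $s\le t$, with

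$$Y(t')=Y(s)+c'(t'-s)\quad\text{on }[s,t]. \tag{5.18}$$

*Step 1: each active time launches a colony.* We claim that for each active $s$ there is an affine function $x_s$, of slope $c-C_2a$, with $x_s(s)=Y(s)+O(E)$, such that

$$B(t,x_s(t))\ge L^{11/2}\quad\text{for }3a^{2/5}\le\varepsilon(t-s)\le3\vartheta. \tag{5.19}$$

For $|y|\le3A$, (5.12) gives $G(O)\ge\sigma-Ca$. Choose $C_2$ so that the exponent in Corollary 4.3(b) is nonnegative for this bound and $v=c-C_2a$. By (P1), lines of the stated form stay in $|y|\le2A$ for a time $3\vartheta/\varepsilon$.

For $s=1$, take $x_1(t)=(c-C_2a)(t-1)$. By (5.2) and Corollary 4.3(b), the bound in (5.19) holds already from $t=2$.

Otherwise a witness has $B(s,p)=Ke^{ku}$, where $u=Y(s)-x\in[0,2A_1]$. We move this colony in three stages. They take place in $|y|\le3A_1$, where $G(O)\ge\sigma-Ca^{4/5}$.

1. Keep $x$ fixed for a time $40N/\sigma$. By Corollary 4.3(a), the density reaches $e^{9N+ku}$.
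2. Move at speed $c+a^{2/5}$. In Corollary 4.3(b), the loss rate is $\Lambda_0=ka^{2/5}+O(a^{4/5})$. Continue for the time $1+ku/\Lambda_0$. The final density is at least $e^{8N}$. Relative to speed $c$, the distance gained is $u(1+O(a^{2/5}))+O(1)=u+O(E)$.
3. Move at speed $c-C_2a$. After one unit of time, the density along the path is at least $e^{7N}\ge L^{11/2}$.

The first two stages take less than $3a^{2/5}/\varepsilon-1$. This proves (5.19).

*Step 2: proof of (5.16).* The points in (5.19) are witnesses, so $Y\ge x_s$ at those times. Compare this with (5.18). The slopes differ by $a^{9/10}-C_2a$, and the starting points by $O(E)$. Hence the active time associated with $t$ satisfies

$$t-s\le Ca^{3/10}/\varepsilon. \tag{5.20}$$

It follows that $Y(t')\ge Y(t)+(c-C_2a)(t'-t)-CE$ in the range of (5.16). Before the line in (5.19) starts, and on $[0,1]$, we use instead that $Y-c't$ is nondecreasing. The opposite inequality is (5.14) with $g=Ca$.

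*Step 3: proof of (5.17).* For $t\le3$, use (5.2). For $t\ge3$, we show that each $x$ in the stated range had $B\ge L^{11/2}$ at some time in $[1,t-1]$, when it lay in $y\le2A$.

If $\varepsilon t\le a^{1/4}$, then $Y(t)=x_1(t)+O(E)$ by (5.16). Use (5.2) for $x\le0$, (4.1) at time $2$ for $0\le x\le x_1(2)$, and the line $x_1$ for larger $x$.

If $\varepsilon t\ge a^{1/4}$, take the active time $s$ associated with $t-4a^{2/5}/\varepsilon$. Then (5.19) holds on $[t-a^{2/5}/\varepsilon,t]$. By (5.16) and (5.20), $x_s(t)=Y(t)+O(E)$. Since $a^{2/5}\gg a^{4/5}$, this line crosses every $x$ in the stated range before time $t-1$.

From the time found until $t$, the location $x$ stays in $|y|\le2A_1$. Thus $G(O)\ge\sigma/2$ near it, and Corollary 4.3(a) gives $B(t,x)\ge c_0L^{11/2}\ge L^5$. ∎

### 5.6. The Oxygen Feedback

**Lemma 5.5.** *We have $|z|\le Ca^{11/10}$ on $[0,t_*]$.*

*Proof. Step 1: a sharper oxygen estimate.* Let $\varepsilon t\ge\vartheta$ and $|y|\le A_1$, so that $x>0$. By (5.16),

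$$Y(s)=Y(t)-c(t-s)+O(E)\quad\text{for }0\le t-s\le CA_1.$$

By (5.11), the tumor near $x$ stays close to $r$ until $Y$ is within $2N$ of $x$. By (5.17) and Lemma 4.1(b), it is negligible once $Y\ge x+CE$.

We can therefore apply Lemma 4.5 with $s_1=t-(w/\varepsilon-y)/c$ and $s_2=t-(Y(t)-x)_+/c$. The exceptional times now have measure $O(E)$. We obtain

$$G(O)-\sigma=\Gamma\Big(\alpha_*-\frac{z(t)+\varepsilon(x-Y)_+}c,\ \frac{\varepsilon(Y-x)_+}c\Big)+O(a^{6/5}).$$

Put $\chi=\partial_\alpha\Gamma(\alpha_*,0)/(kc)>0$. Since $|z|\le a$, we have $\Gamma(\alpha_*-z/c,0)=-k\chi z+O(a^2)$. The monotonicity and Lipschitz continuity of $\Gamma$ give

$$-Ca^{6/5}-C\varepsilon|x-Y(t)|\le G(O)-\sigma+k\chi z(t)\le Ca^{6/5}. \tag{5.21}$$

By (5.12), the upper bound also holds in the rest of the window.

*Step 2: contraction.* Let $t\ge\vartheta/\varepsilon$ and $t'=t+\vartheta/\varepsilon\le t_*$. By (5.16), $z$ varies by $O(a^{11/10})$ on $[t,t']$. So (5.14) applies with $g=-k\chi z(t)+Ca^{11/10}$. It gives

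$$z(t')\le(1-\chi\vartheta)z(t)+Ca^{6/5}.$$

For the reverse inequality, start at $Y(t)-CE$, where $B\ge L^5$. Move at the speed $v=c-\chi z(t)-C_3a^{11/10}$. For any fixed $C_3$ and small $a$, we have $|v-c|\le(\chi+1)a$. The path thus stays within $Ca^{11/10}/\varepsilon$ of $Y$, with $C$ independent of $C_3$. By (5.21), within distance $N$ of the path,

$$G(O)\ge\sigma-k\chi z(t)-Ca^{11/10}.$$

For large $C_3$ this is at least $v^2/(4d)+a^2$. By Corollary 4.3(b), the endpoint of the path is a witness. Hence $Y(t')\ge Y(t)-CE+v(t'-t)$. The two bounds give

$$z(t+\vartheta/\varepsilon)=(1-\chi\vartheta)\,z(t)+O(a^{6/5}). \tag{5.22}$$

On $[0,2\vartheta/\varepsilon]$, (5.16) and $z(0)=8a^2/k$ give $|z|\le Ca^{11/10}$. Iterating (5.22) adds at most $Ca^{6/5}/(\chi\vartheta)=O(a^{11/10})$. ∎

### 5.7. Proofs of the Main Results

*Proof of Theorem 3.2.* Assume $\mathbf P(t_*)$. For small $a$, Lemmas 5.3–5.5 improve each of its parts:

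$$|Y-X|\le A/2,\qquad B\le2Ke^{-k(x-Y)}+e^{k_1(y-L+2D)},\qquad B\ge L^5\ \text{ for }-6A\le y\le-A.$$

Let $\tau_n\le t_*<\tau_{n+1}$, and consider $t_*\le t\le\min(t_*+\tau',\tau_{n+1})$, where $\tau'>0$ is a small constant. Lemma 5.1 bounds $X'$ on this interval.

The potential of $B$ is bounded, so the exponential upper bound grows by a factor at most $e^{C\tau'}\le3/2$. This gives (P2). It also bounds the values of new witnesses by $Y(t_*)+C$, which gives (P1). Comparison with the heat flow gives $B\ge c_0L^5$ for $-5A\le y\le-2A$, which gives (P3).

The step $\tau'$ does not depend on $t_*$. Since $\mathbf P(3)$ holds, $\mathbf P(t_*)$ holds for every $t_*$, and all the estimates above are global in time.

Take $a$ small in terms of $\nu$. Assertion 1 follows from (5.4) and (5.11). The same bounds give $\varepsilon\int_\Omega T=rhw+O(a)$, since the area per unit of $x$ is $h+O(1/L)$. This is assertion 2. Assertion 3 follows from (P3), Lemma 5.3 and (5.7). Assertion 4 is contained in (5.12). ∎

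*Proof of Proposition 3.4.* Here constants may depend on $\alpha$ and $\delta$. We use only (4.1), (4.2) and Lemma 4.1, which do not need (H).

Since $O\ge O_T$, we can choose $c''\in(0,c)$ such that $G(O)\le\sigma-k(c-c'')$ and $d_Sk^2<c''k+\lambda$. Comparison gives

$$B+S\le Ce^{7\delta/\varepsilon}\big(e^{-k(x-c''t)}+e^{k(x-L+D+c''t)}\big).$$

So for some $C_4$, we have $S\le\varepsilon$ when $t\le L/(8c)$ and $c''t+C_4/\varepsilon\le x\le L/2$.

By (4.1) applied to $T$, we have $T(0,x)\ge e^{-C/\varepsilon}$ on $[0,3C_4/\varepsilon]$. Fix $v\in(c'',c)$. Since $r>v^2/4$, the function $e^{-C'/\varepsilon}\varphi_{v,\omega}(x-2C_4/\varepsilon-vt)$ is a subsolution below $T$, for small $\omega$ and large $C'$. Lemma 4.1(a) then gives

$$T\ge r/4\quad\text{for }c''t+C/\varepsilon\le x\le vt-C/\varepsilon.$$

At $t=L/(8c)$ this interval has length at least $c_0L$. ∎

## 6. Conclusion

In the model of [7], spatial structure can turn certain relapse into permanent control. Under (H), on a long thin ring with slow oxygen turnover, one injection holds the tumor mass near $rhw/\varepsilon$ for all later time. The constant $w$ does not depend on the dose, the circumference or the cytokine coefficients. The tumor is never eradicated, and it keeps creating the moving hypoxic zone that sustains the bacteria.

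Linear stability analysis does not detect this regime. In Corollary 3.3 there is no homogeneous coexistence state. The linearization at the untreated state is triangular with negative diagonal, so that state is stable at every wave number.

The result concerns the model and is not a clinical prediction. The constants $\delta$ and $\varepsilon_0$ are not explicit. Slow oxygen turnover is a strong assumption, and the proof uses the absence of a bacterial carrying capacity in (2.1). We have not proved convergence to an exact rotating wave. Whether comparable control occurs in simply connected tissue, for example through a spiral wave, is left open.

## References

1. D. G. Aronson, H. F. Weinberger, Multidimensional nonlinear diffusion arising in population genetics, *Adv. Math.* 30 (1978).
2. A. A. Baabdulla, T. Hillen, Oscillations in a spatial oncolytic virus model, *Bull. Math. Biol.* 86 (2024).
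3. H. Berestycki, O. Diekmann, C. J. Nagelkerke, P. A. Zegeling, Can a species keep pace with a shifting climate?, *Bull. Math. Biol.* 71 (2009).
4. É. Brunet, B. Derrida, Shift in the velocity of a front due to a cutoff, *Phys. Rev. E* 56 (1997).
5. M. Courtemanche, L. Glass, J. P. Keener, Instabilities of a propagating pulse in a ring of excitable media, *Phys. Rev. Lett.* 70 (1993).
6. A. Ducrot, T. Giletti, H. Matano, Spreading speeds for multidimensional reaction-diffusion systems of the prey-predator type, arXiv:1907.02592.
7. A. Farkane, D. Lassounon, Mathematical modeling of cancer–bacterial therapy: analysis and numerical simulation via physics-informed neural networks, arXiv:2603.19326.
8. G. Faye, M. Holzer, Bifurcation to locked fronts in two component reaction-diffusion systems, arXiv:1704.08604.
9. F. Hamel, J. Nolen, J.-M. Roquejoffre, L. Ryzhik, A short proof of the logarithmic Bramson correction in Fisher–KPP equations, *Netw. Heterog. Media* 8 (2013).
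10. C. K. R. T. Jones, Stability of the travelling wave solution of the FitzHugh–Nagumo system, *Trans. Amer. Math. Soc.* 286 (1984).
11. N. V. Krylov, M. V. Safonov, A certain property of solutions of parabolic equations with measurable coefficients, *Math. USSR-Izv.* 16 (1981).
12. S. Madec, J. Casas, G. Barles, C. Suppo, Bistability induced by generalist natural enemies can reverse pest invasions, arXiv:1509.02102.
13. H. Malchow, S. V. Petrovskii, Dynamical stabilization of an unstable equilibrium in chemical and biological systems, *Math. Comput. Modelling* 36 (2002).
14. N. Mohammadnejad, T. Hillen, Travelling waves in a mathematical model for oncolytic virotherapy, arXiv:2601.02568.
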